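# Compositional Guarantees Beyond Conjunctions for Discrete-Time Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a network of stochastic control systems can be verified from its local games, in which an adversary supplies the internal inputs of one subsystem. The network has $N$ subsystems with fixed local controllers, independent noises, a finite horizon $T$, and at most $n$ outcomes each. For two outcomes, we give the best possible bound for every Boolean combination of the local specifications. For general $n$, suppose that the adversary can change the probability of each local specification of subsystem $i$ by at most $\eta_i$, and let $\sigma=\sum_i\eta_i\le1$. For $T\ge4$, we show that the worst-case error of treating the outcomes as independent is $\min\{1,\sigma+\sigma(\sigma\sqrt n)^{N-1}\}$, up to constants and a rescaling of $\sigma$ by factors polylogarithmic in $n$ and $T$. Up to the same factors, no method based only on local game values does better. The critical value of $\sigma$ is thus about $n^{-(N-1)/(2N)}$. The upper bound uses Steiner points of the sets of attainable outcome laws, and the lower bound uses star networks built from randomness extractors.

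## 1. Introduction

Compositional methods avoid the joint state space of a network by analyzing each subsystem against an adversary who stands in for its neighbors. Lavaei, Perez, Kazemi, Somenzi, Soudjani, Trivedi and Zamani [LPK+22] solve these local games by minimax-Q learning and combine the values through the product rule

$$\mathbb P(\text{network}\models\varphi_1\wedge\dots\wedge\varphi_N)\ \ge\ \prod_{i=1}^N\ \inf_{\text{adversary}}\mathbb P(\Sigma_i\models\varphi_i).\tag{1}$$

Many requirements are not conjunctions of local ones. One may ask that most rooms of a building stay warm, or that two road cells never be congested at the same time. *We ask what the values of the local games determine about such specifications.*

There is a tempting answer. Suppose that no internal input changes the probability of any local specification by much. Then the outcomes of the subsystems should be nearly independent, and every network specification could be evaluated by simulating the subsystems separately. This answer is wrong in general, and we determine how wrong it can be.

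**Contributions.** We fix local controllers, assume independent noises and a finite horizon $T$, and let each subsystem have at most $n$ outcomes. The *gap* of a subsystem is the largest difference between the best-case and worst-case probabilities of a local specification. Let $\sigma$ be the sum of the gaps.

Our main result (Theorem 3.3) gives upper and lower bounds, for all $N\ge2$ and $T\ge4$, on the worst-case distance of the outcomes from independence. Up to factors polylogarithmic in $n$ and $T$, local games are guaranteed to determine all network specifications approximately if and only if

$$\sigma\ll n^{-(N-1)/(2N)}.$$

The exponent is $1/4$ for two subsystems and $1/3$ for three, and it tends to $1/2$. In particular, two networks can have identical local game values and vanishing gaps, while a specification holds surely in one and with vanishing probability in the other (Example 5.3). For two outcomes, we also find the exact extension of (1) to all Boolean combinations (Proposition 3.2).

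**Related Work.** Assume-guarantee rules for probabilistic automata are developed in [KNPQ13, MQK26]. Specifications that couple dynamically decoupled robust MDPs are bounded by sums of products in [WDLH26]. These works give sound bounds, whereas we ask for the best accuracy that local values allow. Our upper bound does not follow from the product rule, even when that rule is applied to all local specifications (Remark 4.4).

It is known qualitatively that trace distributions [LSV07] and stand-alone statistical security [BMU07] are not preserved by parallel composition. The closest quantitative result that we know is the tight bound for classical coin flipping of Hänggi and Wullschleger [HW11]. It contains the case of Proposition 3.2 in which two bits are required to differ. The formula in that proposition is Dempster's product of random sets [Dem67]. We know of no earlier sharp dependence on the number of outcomes.

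Two ideas in our proofs are borrowed. Lemma 4.2 is a stochastic version of the Steiner point estimate for nested convex bodies in [BKL+20]. Section 5 combines a standard extractor bound [RT00] with the idea, from random selection [GGL98, BCK+07], that interaction can leave much entropy whichever party cheats.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. Laws on a finite set $O$ are vectors in $\mathbb R^O$, whose standard basis is $(e_o)$. The total variation distance is $d(q,q')=\max_A|q(A)-q'(A)|$. A function is *sublinear* if it is convex and positively homogeneous. Throughout, $n\ge2$ and

$$\ell=\ln 3n,\qquad \lambda_+=23\,\ell^{3/2}\sqrt{\ln 3T},\qquad \lambda_-=17\,\ell^{3/2}.$$

### 2.1. Discrete-Time Stochastic Control Systems

Each subsystem has a fixed controller that uses only the history of its own state. We absorb the controller and its memory into the dynamics.

**Definition 2.1.** A *subsystem* has a Borel state set $X$, an initial state $x(0)$, an internal input set $W$ in a Euclidean space, and Borel dynamics

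$$x(t+1)=f_t(x(t),w(t),\varsigma(t)),\qquad y(t)=h(x(t)),\qquad 0\le t<T.$$

A *network* consists of $N$ subsystems and a Borel interconnection $(w_1,\dots,w_N)=g(y_1,\dots,y_N)$. All the noises $\varsigma_i(t)$ are independent.

Write $z=(t,x)$ and $z^0=(0,x(0))$. For $t<T$, let $P_w\Psi(t,x)=\mathbb E\,\Psi(t+1,f_t(x,w,\varsigma(t)))$.

We assume throughout that $P_w\Psi(z)$ is continuous in $w$ for every bounded Borel $\Psi$. This holds for finite $W$, and for the Lipschitz kernels on bounded state sets of [LPK+22]. It is used only for measurability: suprema over $W$ can be taken over a countable dense subset.

### 2.2. Finite-Horizon Specifications

The *outcome* $o_i$ of subsystem $i$ is a Borel function of $x_i(T)$ with values in a set $O_i$, where $|O_i|\le n$. A *local specification* is a set $A\subseteq O_i$, and a *network specification* is a set $G\subseteq\prod_iO_i$. We write $\mu$ for the joint law of the outcomes and $\mu_i$ for its marginals.

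For example, to track $m$ temporal formulae in a subsystem, append their automata to its state and let the outcome be the vector of truth values. Then $n=2^m$. If the outcome is the whole word of labels, every finite-horizon formula over the labels of the network is a network specification.

### 2.3. Local Games

An *adversary* chooses $w(t)$ from $x(0),\dots,x(t)$ and private randomness. The *value* of $A\subseteq O$ is $p(A)=\inf\mathbb P(o\in A)$, where the infimum is over adversaries.

**Definition 2.2.** The *gap* of a subsystem is $\eta=\max_{A\subseteq O}\big(1-p(A)-p(O\setminus A)\big)$.

For a payoff $v\in\mathbb R^O$, let $V(z,v)$ be the payoff of the outcome when $t=T$, and set

$$V(z,v)=\sup_{w}P_wV(\cdot,v)(z)\qquad(t<T).\tag{2}$$

By dynamic programming, $V(z,v)$ is the supremum of $\mathbb E\,v(o)$ over adversaries starting at $z$. It is sublinear in $v$, and it is the support function of

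$$C(z)=\{q:\langle q,v\rangle\le V(z,v)\text{ for all }v\},$$

the closure of the convex set of attainable outcome laws. We call the elements of $C=C(z^0)$ *local laws*. The gap is the diameter of $C$ for the distance $d$. Hence the seminorm $\omega(z,v)=V(z,v)+V(z,-v)$ satisfies

$$\omega(z^0,v)\le\eta\,(\max v-\min v).\tag{3}$$

The following lemma isolates the argument behind (1).

**Lemma 2.3.** *Let $\Phi(z_1,\dots,z_N)$ be bounded and Borel, where the times in the $z_i$ may differ. Suppose that $P_w\Phi\le\Phi$ whenever $P_w$ acts on one coordinate, with any input $w$ of that subsystem. Then, in every network,*

$$\mathbb E\,\Phi\big((T,x_1(T)),\dots,(T,x_N(T))\big)\le\Phi(z_1^0,\dots,z_N^0).$$

*Proof.* Given the states at time $t$, the inputs are fixed and the next states are independent. Integrate the next states one at a time, applying the hypothesis at each integration. Then iterate over $t$. ∎

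Taking $\Phi=V_i(z_i,v)$ shows that $\mu_i\in C_i$.

## 3. Problem Definition

**Problem 3.1.** Bound $\mu(G)$ for an arbitrary network specification $G$, given only the values of the local games. In particular, determine

$$\mathcal D(N,n,T,\sigma)=\sup\ d(\mu,\ \mu_1\otimes\dots\otimes\mu_N),$$

where the supremum is over networks with $N$ subsystems, at most $n$ outcomes each, horizon $T$, and $\sum_i\eta_i\le\sigma$.

The quantity $\mathcal D$ limits every method that uses only the values $V_i(z_i^0,\cdot)$. To see this, replace subsystem $i$ by one that has input set $C_i$ and draws its outcome from the law $w(0)$. Feed it the constant input $\mu_i$. This *twin network* has the same local game values, and its joint law is $\bigotimes_i\mu_i$. Every such method therefore has worst-case error at least $\mathcal D/2$.

### 3.1. One Specification per Subsystem

Let $O_i=\{0,1\}$, $a_i=p_i(\{1\})$ and $b_i=p_i(\{0\})$. Let $S_1,\dots,S_N$ be independent random sets, with $S_i$ equal to $\{1\}$, $\{0\}$ or $\{0,1\}$ with probabilities $a_i$, $b_i$ and $1-a_i-b_i$.

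**Proposition 3.2.** *Every network with two outcomes per subsystem satisfies*

$$\mu(G)\ \ge\ \mathbb P(S_1\times\dots\times S_N\subseteq G).\tag{4}$$

*For each $G$ and all $a_i,b_i\ge0$ with $a_i+b_i\le1$, some network with $T=2$ and these values attains equality.*

*Proof.* The right side of (4) is affine in each pair $(a_i,b_i)$. It is nondecreasing in both entries, because shrinking $S_i$ preserves the inclusion. Evaluate it at $a_i(z_i)=-V_i(z_i,-e_1)$ and $b_i(z_i)=-V_i(z_i,-e_0)$. By (2), $P_wa_i\ge a_i$ and $P_wb_i\ge b_i$, so Lemma 2.3 applies to the negative of the resulting function. At time $T$ that function is the indicator of $G$, which proves (4).

For equality, subsystem $i$ first draws $S_i$ and outputs it. It then takes its input as its outcome if $S_i=\{0,1\}$, and the element of $S_i$ otherwise. The interconnection supplies a point of $\prod_iS_i$ outside $G$ whenever one exists. ∎

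If $G$ is monotone, the bound is the probability of $G$ under independent bits with means $a_i$. This covers requirements such as "at least $k$ subsystems succeed", and it gives (1) for conjunctions.

### 3.2. Several Specifications per Subsystem

We now state the main result.

**Theorem 3.3.** *For $N,n\ge2$, $T\ge4$ and $0<\sigma\le1$,*

$$\frac16\min\Big\{1,\ \sigma\max\Big(1,\frac{\sigma\sqrt n}{\lambda_-}\Big)^{N-1}\Big\}\ \le\ \mathcal D(N,n,T,\sigma)\ \le\ \min\Big\{1,\ 4\sigma\max\big(1,\lambda_+\sigma\sqrt n\big)^{N-1}\Big\}.$$

The upper bound is proved in Section 4 and the lower bound in Section 5. Substituting into the two bounds gives the threshold.

**Corollary 3.4.** *Under the same assumptions, let $\sigma_*=n^{-(N-1)/(2N)}$. If $\sigma\le\alpha\sigma_*/\lambda_+$ with $\alpha\le1$, then $\mathcal D\le4\alpha$. If $\sigma\ge\lambda_-\sigma_*$, then $\mathcal D\ge1/6$.*

The dependence on $n$ is caused by signals that the neighbors receive and the outcomes do not record.

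**Proposition 3.5.** *If each outcome $o_i$ determines the outputs $y_i(0),\dots,y_i(T-1)$ along every trajectory, then $d(\mu,\bigotimes_iq_i)\le\sum_i\eta_i$ for all local laws $q_i$.*

*Proof.* By continuity, we may assume that $q_i$ is attained by an adversary $\xi_i$. Let $\mu^{(k)}$ be the joint law when each subsystem $i\le k$ is driven by $\xi_i$ and the others are driven by the interconnection. Then $\mu^{(0)}=\mu$ and $\mu^{(N)}=\bigotimes_iq_i$.

To compare $\mu^{(k-1)}$ with $\mu^{(k)}$, fix all randomness belonging to subsystems other than $k$ and to their adversaries. In both experiments, the other outcomes are the same function of the outputs of subsystem $k$, hence of $o_k$. In both, subsystem $k$ faces an adversary. Thus $d(\mu^{(k-1)},\mu^{(k)})\le\eta_k$, and we sum over $k$. ∎

## 4. Compositional Verification

We prove a stronger form of the upper bound, which keeps the individual gaps.

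**Theorem 4.1.** *For every network with horizon $T\ge1$ and at most $n$ outcomes per subsystem, and all local laws $q_i\in C_i$,*

$$d\Big(\mu,\bigotimes_iq_i\Big)\ \le\ \sum_i\eta_i+\sum_i\eta_i\prod_{j\ne i}\big(1+\lambda_+\sqrt n\,\eta_j\big).\tag{5}$$

The law $q_i$ may come from running subsystem $i$ alone with any nominal input. Upper bounds on the gaps suffice. For instance, if all values $p_i(A)$ have been learned within $\varepsilon_i$, one adds $2\varepsilon_i$ to the learned gap.

To deduce the upper bound of Theorem 3.3, put $x=\lambda_+\sigma\sqrt n$. By the arithmetic-geometric mean inequality, each product in (5) is at most $(1+x/(N-1))^{N-1}\le e\max(1,x)^{N-1}$. Finally, $1+e<4$.

Section 4.1 selects a forecast of each outcome that inputs can move only a little in Euclidean norm. Section 4.2 bounds a Euclidean norm of game values by the expected value of one game with a random payoff. Section 4.3 combines the two.

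### 4.1. Steiner Points of Local Games

Fix a subsystem, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^O$. The *Steiner point* of $C(z)$ is

$$s(z)=\mathbb E[\gamma\,V(z,\gamma)]=\mathbb E[\nabla_vV(z,\gamma)],$$

where the equality is Gaussian integration by parts. Gradients of a support function lie in the underlying convex set. So $s(z)\in C(z)$, and in particular $s(z)$ is a law.

**Lemma 4.2.** *There is a bounded Borel function $\beta\ge0$ with $\beta(z^0)\le3\eta\sqrt{2\ell\ln3T}$ such that, for all $w$ and all $z=(t,x)$ with $t<T$,*

$$\|P_ws(z)-s(z)\|_2\le\beta(z)-P_w\beta(z).$$

*Proof.* Let $u(z)=\mathbb E\,V(z,\gamma)=\frac12\mathbb E\,\omega(z,\gamma)\ge0$. Fix $z$ and $w$, and put $\delta(v)=V(z,v)-P_wV(\cdot,v)(z)$. By (2) and $\omega\ge0$,

$$0\le\delta(v)\le\delta(v)+\delta(-v)\le\omega(z,v).$$

Moreover, $P_ws-s=-\mathbb E[\gamma\,\delta(\gamma)]$ and $\mathbb E\,\delta(\gamma)=u-P_wu$.

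Let $c$ be the Lipschitz constant of the seminorm $\omega=\omega(z,\cdot)$. This seminorm dominates the absolute value of a linear form of norm $c$, so $\mathbb E\,\omega(\gamma)\ge c\sqrt{2/\pi}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\omega(\gamma)\le c^2$. Therefore $\mathbb E\,\omega(\gamma)^2\le(1+\pi/2)(2u)^2$.

Take a unit vector $a$, and put $Y=-\langle a,\gamma\rangle$ and $\kappa=2\sqrt{\ln3T}$. Since $Y$ is standard normal, $\mathbb E(Y-\kappa)_+^2\le\frac12e^{-\kappa^2/2}$. By Cauchy–Schwarz,

$$\begin{aligned}\langle a,P_ws-s\rangle&\le\kappa\,\mathbb E\,\delta(\gamma)+\mathbb E[(Y-\kappa)_+\,\omega(\gamma)]\\&\le\kappa(u-P_wu)+3e^{-\kappa^2/4}u\ =\ \kappa(u-P_wu)+u/T.\end{aligned}$$

Define $\beta(t,x)=(\kappa+(T-t)/T)\,u(t,x)$. Since $u\ge P_wu$, the last expression is at most $\beta-P_w\beta$. Finally, (3) gives $u(z^0)\le\eta\,\mathbb E\max_o\gamma_o\le\eta\sqrt{2\ell}$, and $\kappa+1\le3\sqrt{\ln3T}$. ∎

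### 4.2. Heavy-Tailed Payoffs

**Lemma 4.3.** *Let $|O|\le n$. There is a random vector $\zeta\in\mathbb R^O$ whose signs are independent, uniform, and independent of its absolute values, such that $\mathbb E\|\zeta\|_2\le4\sqrt{n\ell/\pi}$ and*

$$\Big(\sum_o\psi(e_o)^2\Big)^{1/2}\le\mathbb E\,\psi(\zeta)\qquad\text{for every sublinear }\psi:\mathbb R^O\to[0,\infty).$$

*Proof.* Let the $Z_o$ be independent with the Fréchet law $\mathbb P(Z_o\le x)=\exp(-x^{-2})$, $x>0$, whose mean is $\sqrt\pi$. For $c_o\ge0$, the variable $\max_oc_oZ_o$ is distributed as $\|c\|_2$ times a single Fréchet variable. Put $\zeta_o=\pm2Z_o/\sqrt\pi$, with independent uniform signs.

Fix $Z$ and $o$. Jensen's inequality over all signs except that of $\zeta_o$, together with $\psi\ge0$, gives $\mathbb E[\psi(\zeta)\mid Z]\ge Z_o\psi(e_o)/\sqrt\pi$. Maximizing over $o$ and averaging over $Z$ proves the displayed inequality.

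Since $\mathbb P(Z_o>x)\le x^{-2}$, we have $\mathbb E\min(Z_o,\sqrt n)^2\le1+\ln n\le\ell$ and $\mathbb E(Z_o-\sqrt n)_+\le1/\sqrt n$. Hence $\mathbb E\|Z\|_2\le\sqrt{n\ell}+\sqrt n\le2\sqrt{n\ell}$. ∎

### 4.3. A Potential for the Network

*Proof of Theorem 4.1.* Fix $G$. Let $F$ be the multilinear form on $\prod_i\mathbb R^{O_i}$ with

$$F(e_{o_1},\dots,e_{o_N})=\mathbf 1_G(o_1,\dots,o_N)-\tfrac12.$$

For $v_{-i}=(v_j)_{j\ne i}$, regard $F(\cdot,v_{-i})$ as a payoff in $\mathbb R^{O_i}$, and define

$$r_i(z_i,v_{-i})=V_i\big(z_i,F(\cdot,v_{-i})\big)-F\big(s_i(z_i),v_{-i}\big).$$

This function is sublinear in each $v_j$. Since $s_i(z_i)\in C_i(z_i)$,

$$0\le r_i(z_i,v_{-i})\le\omega_i\big(z_i,F(\cdot,v_{-i})\big).\tag{6}$$

Take $\beta_j$ and independent vectors $\zeta_j$ from Lemmas 4.2 and 4.3. Let $m_j=m_j(z_j)$ be the finite positive measure on $\mathbb R^{O_j}$ given by

$$\int\psi\,dm_j=\sum_os_j(z_j)(o)\,\psi(e_o)+\beta_j(z_j)\,\mathbb E\,\psi(\zeta_j).$$

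By symmetry of $\zeta_j$, we have $\int v\,dm_j=s_j$. With $m_{-i}=\bigotimes_{j\ne i}m_j$, set

$$\Phi=F(s_1,\dots,s_N)+\sum_i\int r_i\,dm_{-i}.$$

This function is bounded, because the $\zeta_j$ are integrable.

*Step 1: no input increases $\Phi$ in expectation.* Let $P_w$ act on coordinate $k$. By multilinearity, the first term of $\Phi$ and the summand $i=k$ add up to

$$\int V_k\big(z_k,F(\cdot,v_{-k})\big)\,dm_{-k}.$$

By (2), this does not increase.

A summand with $i\ne k$ has the form $\int\psi\,dm_k$, where $\psi$ is nonnegative, sublinear and independent of $z_k$. By Cauchy–Schwarz and Lemmas 4.3 and 4.2, its change is

$$\sum_o(P_ws_k-s_k)(o)\,\psi(e_o)-(\beta_k-P_w\beta_k)\,\mathbb E\,\psi(\zeta_k)\le0.$$

At time $T$ we have $s_i=e_{o_i}$ and $r_i=0$. Write $s_i^0=s_i(z_i^0)$. Lemma 2.3 gives

$$\mu(G)-\Big(\bigotimes_is_i^0\Big)(G)\le\sum_i\int r_i\,dm_{-i},\tag{7}$$

with the right side evaluated at the initial states.

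*Step 2: the initial value.* Expand $m_{-i}$ as a sum over $J\subseteq[N]\setminus\{i\}$. The term $J$ has weight $\prod_{j\in J}\beta_j(z_j^0)$. In that term, $v_j=\zeta_j$ for $j\in J$, and the other $v_j$ are independent random basis vectors. By (3) and (6), the term $J=\emptyset$ contributes at most $\eta_i$.

Let $J\ne\emptyset$, and condition on the basis vectors and on the absolute values of the entries of the $\zeta_j$. Khintchine's inequality states that $\|\sum_o\pm c_o\|_{L^b}\le\sqrt b\,\|c\|_2$ for $b\ge2$. Apply it to the signs of each $\zeta_j$ in turn, using the triangle inequality in $L^{b/2}$ between applications. For every $o\in O_i$, this gives

$$\|F(e_o,v_{-i})\|_{L^b}\le\frac12\prod_{j\in J}\sqrt b\,\|\zeta_j\|_2.$$

Take $b=2\ell$. Passing to the maximum over $o$ costs a factor of at most $n^{1/b}\le\sqrt e$. By (3) and (6),

$$\mathbb E\,r_i\le2\eta_i\,\mathbb E\max_o|F(e_o,v_{-i})|\le\eta_i\prod_{j\in J}\sqrt{2e\ell}\ \mathbb E\|\zeta_j\|_2.$$

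Furthermore,

$$\beta_j(z_j^0)\sqrt{2e\ell}\ \mathbb E\|\zeta_j\|_2\le24\sqrt{e/\pi}\ \ell^{3/2}\sqrt{n\ln3T}\ \eta_j\le\lambda_+\sqrt n\,\eta_j.$$

Summing over $J$ bounds the right side of (7) by the second sum in (5). Since $G$ is arbitrary, that sum bounds $d(\mu,\bigotimes_is_i^0)$. Finally, $d(\bigotimes_is_i^0,\bigotimes_iq_i)\le\sum_i\eta_i$, because $s_i^0,q_i\in C_i$. ∎

**Remark 4.4.** Theorem 4.1 excludes joint laws that satisfy every instance of (1). Let $n$ be a power of two. Let $H$ be the Kronecker product of a Hadamard matrix of order $n/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, so that $H$ has operator norm $\sqrt{2n}$. The law $\nu(o,o')=(1+H_{oo'})/n^2$ has uniform marginals and is at distance $1/2$ from their product.

Put $\rho=\sqrt{2/n}$. For sets $A,A'$ of densities $\alpha,\alpha'$, we have $\nu(A\times A')\ge\alpha\alpha'-\rho\sqrt{\alpha\alpha'}$, and hence $\nu(A\times A')\ge(\alpha-\rho)_+(\alpha'-\rho)_+$. So $\nu$ obeys the product rule for two subsystems whose local laws are all the laws within $\rho$ of uniform. By (5), however, every network of such subsystems is within $O(\lambda_+/\sqrt n)$ of independence.

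## 5. Extremal Networks

We construct a star with $k$ *relays* and one *hub*. The hub has a small say in the outcome of each relay. This say is too small to bias a relay much, but the hub can extract randomness from all the relays together.

Fix positive integers $k,L,M,S,R$ with $L\ge2$, $LM\le n$ and $SR\le n$. Put

$$Q=[L]\times[M],\qquad K=L^k,\qquad \varepsilon^2=\frac12\Big(\frac{k\ln n}{S}+\frac{R\ln2}{K}\Big).$$

We include the standard proof of the following extractor bound.

**Lemma 5.1.** *There is a map $E:Q^k\times[S]\to[R]$ with the following property. If $\chi\in Q^k$ takes each value with probability at most $1/K$, and $\tau\in[S]$ is uniform and independent of $\chi$, then the law of $(\tau,E(\chi,\tau))$ is within distance $\varepsilon$ of uniform.*

*Proof.* Such laws of $\chi$ are mixtures of uniform laws on sets $B$ of size $K$, so it suffices to treat these. Choose $E$ uniformly at random. Fix $B$ and $A\subseteq[S]\times[R]$. The probability that $(\tau,E(\chi,\tau))\in A$ is an average of $KS$ independent indicators, and its mean is $|A|/(SR)$. By Hoeffding's inequality, it exceeds this mean by more than $\varepsilon$ with probability at most $e^{-2KS\varepsilon^2}=n^{-kK}2^{-SR}$. There are fewer than $n^{kK}2^{SR}$ pairs $(B,A)$. ∎

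Fix also $\theta\in[0,1]$. The network runs for four steps and then stays idle.

1. Relay $j$ draws and outputs a uniform permutation $\pi_j$ of $Q$.
2. The hub reads and stores $\pi_1,\dots,\pi_k$. It draws and outputs independent uniform $a_1,\dots,a_k\in[L]$.
3. Relay $j$ reads $a_j$, then draws and outputs a uniform $b_j\in[M]$. Its outcome is $\pi_j(a_j,b_j)$.
4. The hub reads $b_1,\dots,b_k$, computes $\chi=(\pi_j(a_j,b_j))_{j\le k}$, and draws a uniform $\tau\in[S]$. Its outcome is $(\tau,c)$. With probability $\theta$ it takes $c=E(\chi,\tau)$, and otherwise it draws $c$ uniformly from $[R]$.

In a local game, everything that the subsystem reads is chosen by the adversary. Let $G$ be the network specification $c=E((o_1,\dots,o_k),\tau)$.

**Lemma 5.2.** *Each relay has gap at most $\sqrt{2\ln L/M}$, and the hub has gap at most $2\theta\varepsilon$. The network satisfies $G$ with probability $\theta+(1-\theta)/R$. Every product of local laws gives $G$ probability at most $1/R+\theta\varepsilon$.*

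*Proof.* Consider a relay and a set $A\subseteq Q$ of density $\alpha$. Let $Y_a$ be the fraction of $b\in[M]$ with $\pi(a,b)\in A$. Since $b$ is drawn after $a$ is chosen, every adversary has $\mathbb P(o\in A)\le\mathbb E\max_aY_a$.

Hoeffding's bound for sampling without replacement [Hoe63] gives $\mathbb E\,e^{x(Y_a-\alpha)}\le e^{x^2/(8M)}$ for all real $x$. Hence $\mathbb E\max_aY_a\le\alpha+\sqrt{\ln L/(2M)}$. Every local law of the relay is thus within $\sqrt{\ln L/(2M)}$ of uniform, which bounds its gap.

In the game of the hub, the permutations are fixed before the $a_j$ are drawn. Given the permutations, the value of $\chi$ determines $(a_1,\dots,a_k)$. So each value of $\chi$ has probability at most $L^{-k}$, however the $b_j$ are chosen. By Lemma 5.1, every local law of the hub is within $\theta\varepsilon$ of uniform.

In the network, $\chi=(o_1,\dots,o_k)$, which gives the stated value of $\mu(G)$. For fixed relay outcomes, $G$ restricts the outcome of the hub to a set of density $1/R$. This gives the bound for products. ∎

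*Proof of the lower bound in Theorem 3.3.* Put $x=\sigma\sqrt n/\lambda_-$. Subsystems that are not used below have constant outcomes.

Suppose first that $x\le1$. Let subsystem 1 draw and output a fair bit, which is its outcome. Let subsystem 2 copy this bit with probability $\sigma$, and draw a fresh fair bit otherwise. The gaps are $0$ and $\sigma$, and the distance from independence is $\sigma/2$.

Now suppose that $x>1$. Then $n>289\ell^3$. Use the star with

$$k=\min\{N-1,\lceil\ln n\rceil\},\quad L=\lceil16x^2\rceil,\quad M=\lfloor n/L\rfloor,\quad R=2,\quad S=\lfloor n/2\rfloor,$$

and $\theta=\min\{1,\sigma/(4\varepsilon)\}$.

We have $L\le17x^2=\sigma^2n/(17\ell^3)\le n$, so $M\ge n/(2L)$. Each relay therefore has gap at most $2\sqrt{L\ell/n}\le\sigma/(2\ell)$. There are $k\le\ell$ relays, and the hub has gap at most $\sigma/2$. So the gaps sum to at most $\sigma$.

Since $S\ge n/3$ and $K\ge16$,

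$$\varepsilon^2\le\frac{3\ell^2}{2n}+\frac{\ln2}{K}\le\frac1{16}.\tag{8}$$

By Lemma 5.2, $\mathcal D\ge\theta(1/2-\varepsilon)\ge\theta/4$. It remains to bound $\theta$.

If $K\ge n/\ell^2$, then (8) gives $\varepsilon\le\frac32\ell/\sqrt n$. So $\sigma/(4\varepsilon)\ge17x\sqrt\ell/6>1$, and $\theta=1$.

Otherwise $16^k\le K<n$, which forces $k=N-1$. Now (8) gives $\varepsilon\le\frac32K^{-1/2}\le\frac32(4x)^{-k}$, and so $\theta\ge\min\{1,\frac23\sigma x^{N-1}\}$. In both cases, $\mathcal D\ge\frac16\min\{1,\sigma x^{N-1}\}$. ∎

**Example 5.3.** For large $n$, take one relay, $\theta=1$, $L=M=\lfloor\sqrt n\rfloor$, $R=\lceil\ln n\rceil$ and $S=\lfloor n/R\rfloor$. By Lemma 5.2, no internal input changes the probability of any local specification by more than $O(n^{-1/4}\sqrt{\ln n})$. The network satisfies $G$ with probability one. Its twin has exactly the same local game values and satisfies $G$ with probability $O(1/\ln n)$.

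These networks have finite state sets. The Appendix realizes them on continuous state sets with Lipschitz kernels.

## 6. Conclusion

For fixed local controllers and independent noises, we determined how far local games constrain specifications that couple the subsystems. With two outcomes, the optimal rule is (4). With $n$ outcomes and a finite horizon $T\ge4$, the critical total gap is $n^{-(N-1)/(2N)}$, up to factors polylogarithmic in $n$ and $T$.

We have not determined the exact logarithmic factors, or whether any dependence on $T$ is needed. Our extremal networks are designed for the purpose and exchange long messages. Physical networks may behave better, and Proposition 3.5 gives one condition under which they do.

## Appendix. Continuous-Space Realization

Take a finite subsystem, include the clock in its state, and number its states and inputs by integers. Replace state $a$ by the interval $[2a,2a+1]$, and replace a transition to $a$ by a uniform draw from that interval. Let transition probabilities, outputs and outcomes depend only on the interval.

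The transition density takes values in $[0,1]$ and is constant on each interval. Distinct intervals, and distinct inputs, are at distance at least one. The density is therefore $1$-Lipschitz in the state and in the internal input, on a bounded state set. The local laws and the joint law of the outcomes are unchanged. The lower bound of Theorem 3.3 thus also holds under the Lipschitz assumptions of [LPK+22], with no restriction on the measure of the state set.
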